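\documentclass{article}
\usepackage{mathtools, amsthm, amssymb, fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\TMR}{\mathrm{TMR}}
\newcommand{\OTR}{\mathrm{OTR}}

\title{On the Cost of Chain of Thought:\\ A Short Proof via One Monotone Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Dong, Cesari, and Mao determined the exact factor by which a stable Chain of Thought (CoT) can amplify the error of a hypothesis.
Their proof maximizes over all words in two affine maps, sorts these words by an exchange argument, and then solves a second maximization problem.
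We give a short proof of the same theorem, with the same constant in every regime, that needs neither maximization.
The error is dominated by one nondecreasing sequence, and the amplification factor is read off from the time at which this sequence crosses a threshold.
The same sequence shows that the bound is attained, and their no-free-lunch theorem then follows by a choice of parameters.
\end{abstract}

\section{Introduction}

Large language models often answer hard questions more accurately when they first work through intermediate ones, a mechanism called \emph{Chain of Thought}, or \emph{CoT}~\citep{wei}.
Since each intermediate answer is fed back to the model, an early mistake can alter every later question.
A theory of CoT should therefore say how large the resulting error can become.

\citet{zhang} answer this question in a model where a \emph{chain rule} poses $K$ successive questions and an \emph{answer map} responds to them.
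They measure the cost of CoT by the \emph{trajectory-mismatch risk} (TMR), the loss caused by following the questions generated with a hypothesis $f$ in place of the ground truth $g$.
Their main positive result is the optimal bound
\[
    \TMR \le \frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d(f,g).
\]
Here $\lambda$, $\phi$, and $\delta$ are stability constants of the loss, the hypothesis, and the chain rule, $d(f,g)$ is the uniform distance between $f$ and $g$, and $\alpha_K$ is an explicit \emph{amplification factor}.

Their proof, the only earlier one we know of, starts from the observation that one reasoning step turns a normalized error $z$ into at most $\delta z$ or $\delta(\phi z+1)$.
It then goes through three stages.
First, the final error is bounded by a maximum over all compositions of at most $K-1$ of these maps.
Second, adjacent swaps, performed in opposite directions for $\delta\ge1$ and $\delta<1$, reduce the compositions to $K-1$ candidates.
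Third, a separate lemma finds the best candidate by studying the signs of consecutive differences.

We keep the initial observation and replace the three stages.
Both maps are nondecreasing, so it suffices to take the larger value at every step:
\begin{equation}
\label{eq:u}
    u_0\coloneqq0,
    \qquad
    u_{j+1}\coloneqq\delta\max\{u_j,\ \phi u_j+1\}.
\end{equation}
This sequence never decreases.
It accumulates a geometric sum while $(1-\phi)u_j\le1$, and if this condition ever fails, it is multiplied by $\delta$ at every later step.
These two phases account for the whole formula for $\alpha_K$.

\paragraph{Our contributions.}
The three theorems below are those of \citep{zhang} and carry the same numbers; what we contribute is simpler proofs, which use no outside results.
Section~\ref{sec:related} records the ideas we borrow.
\begin{itemize}
    \item We prove the main bound (Theorem~\ref{thm:bound}), for all parameter values, by one induction along the trajectory and a direct evaluation of \eqref{eq:u}.
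    \item We obtain both its tightness (Theorem~\ref{thm:tight}) and the no-free-lunch theorem (Theorem~\ref{thm:nfl}) from a single example that realizes \eqref{eq:u}. The original proofs use four constructions.
\end{itemize}

\section{The Chain of Thought model}

This section recalls the framework of \citep{zhang} in lighter notation.
All maps are assumed measurable.

\subsection{Trajectories and reasoning risk}

Let $(\cX,\rho)$ be a metric space.
A \emph{$K$-step chain rule} $D_K$ consists of \emph{steps} $D_K^{(k)}\colon\cX^{2k-1}\to\cX$, for $1\le k\le K$.
Given a prompt $x\in\cX$, a \emph{hypothesis} $f\colon\cX\to\cX$ generates the questions and answers
\[
    q_k\coloneqq D_K^{(k)}(x,q_1,a_1,\dots,q_{k-1},a_{k-1}),
    \qquad
    a_k\coloneqq f(q_k).
\]
The same recursion, run with the \emph{ground truth} $g\colon\cX\to\cX$ in place of $f$, generates the \emph{oracle trajectory} $q'_k,a'_k$.
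All of these points are functions of $x$, and $q_1=q_1'=D_K^{(1)}(x)$.
The prompt $x$ is \emph{recoverable} if $a_K'=g(x)$.
We write $d(f,g)\coloneqq\sup_{z\in\cX}\rho\bigl(f(z),g(z)\bigr)$.

A loss $\ell\colon\cX\times\cX\to[0,\infty)$ is a \emph{quasimetric} if it vanishes on the diagonal and obeys the triangle inequality; it need not be symmetric.
By a \emph{$K$-step instance} we mean a choice of $(\cX,\rho)$, $D_K$, $f$, $g$, a quasimetric loss $\ell$, and a distribution $\nu$ supported on recoverable prompts.
Its \emph{reasoning risk} is
\[
    R\coloneqq\E_{x\sim\nu}\bigl[\ell\bigl(a_K,g(x)\bigr)\bigr].
\]

\subsection{Risk decomposition}

A recoverable prompt satisfies $g(x)=g(q_K')$.
Applying the triangle inequality through the point $f(q_K')$ therefore gives
\begin{equation}
\label{eq:decomposition}
    R\le
    \underbrace{\E_{x\sim\nu}\bigl[\ell\bigl(f(q_K),f(q_K')\bigr)\bigr]}_{\text{trajectory-mismatch risk (TMR)}}
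    +
    \underbrace{\E_{x\sim\nu}\bigl[\ell\bigl(f(q_K'),g(q_K')\bigr)\bigr]}_{\text{oracle-trajectory risk (OTR)}}.
\end{equation}
The OTR is an ordinary statistical risk, taken under the law of the last oracle question.
Error propagation enters only through the TMR, which is our subject from here on.

\section{Cost of CoT}

We state the negative result first, since it explains the assumptions of the main bound.
In the proofs the order is reversed, because we derive the negative result from the extremal example for that bound.

\subsection{Why stability is needed}

\begin{definition}
Let $\gamma\ge0$.
A map $h$ from $\cX^n$ to a metric space $(\mathcal Y,\rho_{\mathcal Y})$ is \emph{$\gamma$-stable} if there are $\gamma_1,\dots,\gamma_n\ge0$, with sum at most $\gamma$, such that
\[
    \rho_{\mathcal Y}\bigl(h(z),h(z')\bigr)\le\sum_{i=1}^n\gamma_i\,\rho(z_i,z_i')
    \qquad\text{for all } z,z'\in\cX^n.
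\]
Real values are compared in the usual metric.
\end{definition}

Controlling only two of the loss, the hypothesis, and the chain rule gives no guarantee, even for a very accurate hypothesis.

\begin{theorem}[{\citealp[Theorem~1]{zhang}}]
\label{thm:nfl}
Let $K\ge2$ and $M,\e>0$, and select any two of the following conditions: $\ell$ is $\e$-stable; $f$ is $\e$-stable; every step of $D_K$ is $\e$-stable.
Some $K$-step instance with $\ell\le M$ and $d(f,g)\le\e$ meets the selected conditions and has
\[
    R=\TMR=M,\qquad \OTR=0.
\]
In particular, \eqref{eq:decomposition} is an equality for this instance.
\end{theorem}

\begin{proof}[Proof sketch]
In Theorem~\ref{thm:tight} below, make the unconstrained stability constant large, and then truncate the loss at $M$.
Appendix~\ref{app:nfl} gives the details.
\end{proof}

\subsection{The exact bound under stability}

\begin{definition}
\label{def:alpha}
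Let $K\ge2$ and $\phi,\delta\ge0$, and put $r\coloneqq\phi\delta$.
With the convention $0^0=1$, let $S(t)\coloneqq(1-r^t)/(1-r)$ if $r\ne1$, and $S(t)\coloneqq t$ if $r=1$.
The \emph{amplification factor} is
\[
    \alpha_K(\phi,\delta)\coloneqq
    \begin{cases}
        S(K-1), & \text{if } \phi\ge1 \text{ or } \delta\le1,\\
        \delta^{K-2-m}\,S(m+1), & \text{if } \phi<1<\delta,
    \end{cases}
\]
where, in the second case, $m\coloneqq\min\{K-2,\lfloor t_\star\rfloor\}$ and
\[
    t_\star\coloneqq
    \begin{cases}
        0, & \text{if } r=0,\\
        1/(\delta-1), & \text{if } r=1,\\
        \log_r\dfrac{\delta-1}{\delta(1-\phi)}, & \text{otherwise.}
    \end{cases}
\]
\end{definition}

Substituting the two expressions for $S$ gives the four cases of \citep[Definition~2]{zhang}, where $m$ is called $m_K(\phi,\delta)$ if $r\ne1$ and $n_K(\phi,\delta)$ if $r=1$.
We can now state the main theorem.

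\begin{theorem}[{\citealp[Theorem~2]{zhang}}]
\label{thm:bound}
Let $K\ge2$ and $\lambda,\phi,\delta\ge0$.
Consider a $K$-step instance with $d(f,g)<\infty$, a $\lambda$-stable loss, a $\phi$-stable hypothesis, and a chain rule with $\delta$-stable steps.
Then
\[
    \TMR\le\frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d(f,g).
\]
The inequality also holds if $\nu$ is not supported on recoverable prompts.
\end{theorem}

\begin{proof}[Proof sketch]
By induction, the $k$-th questions of the two trajectories are within $d(f,g)\,u_{k-1}$ of each other.
Following \eqref{eq:u} through its two phases gives $u_{K-1}=\delta\alpha_K(\phi,\delta)$.
The last application of $f$ costs a factor $\phi$, and the loss costs a factor $\lambda/2$.
Appendix~\ref{app:bound} contains the complete argument.
\end{proof}

Inserting this estimate into \eqref{eq:decomposition} bounds the reasoning risk.

\begin{corollary}
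\label{cor:risk}
Every instance as in Theorem~\ref{thm:bound}, with $\nu$ supported on recoverable prompts, satisfies
\[
    R\le\frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d(f,g)+\OTR.
\]
\end{corollary}

Both inequalities are attained for every choice of the parameters.

\begin{theorem}[{\citealp[Theorem~3]{zhang}}]
\label{thm:tight}
Let $K\ge2$, $\lambda,\phi,\delta\ge0$, and $d>0$.
Some $K$-step instance satisfies the assumptions of Theorem~\ref{thm:bound} and has
\[
    d(f,g)=d,\qquad \OTR=0,\qquad
    R=\TMR=\frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Work on the real line, with the oracle held at $0$ until the last step.
Each step multiplies the previous question or the previous answer by $\delta$, according to which entry of the maximum in \eqref{eq:u} is larger.
The gap between the two $k$-th questions is then exactly $d\,u_{k-1}$.
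Appendix~\ref{app:tight} verifies this.
\end{proof}

\section{Additional related work}
\label{sec:related}

\paragraph{Chain of Thought.}
Besides the model and the statements, we take several ingredients from \citet{zhang}.
These are the one-step error estimates, the inequality $\ell\le\lambda\rho/2$, the use of truncated losses, and the idea of an extremal example on $\R$ whose steps each read one coordinate.
The maximum of the two affine maps also occurs inside their induction, where it is bounded by a maximum over words.
Our departure is to iterate it and compute the orbit directly.

Other recent analyses of error propagation make different assumptions.
\citet{li} bound the inference loss of a smooth predictor through products of Jacobian norms, and \citet{liang} bound the final risk under argmax decoding by a multiple of the summed per-step risks.
For the complementary question of sample complexity, see \citep{joshi,hanneke}.

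\paragraph{Recursive inequalities.}
Dominating an error by a scalar recursion is the standard device behind discrete Gr\"onwall and Halanay inequalities; see \citep{liz} for recursions involving maxima.
Geometric-sum bounds on compounding error are also familiar for Lipschitz models in reinforcement learning~\citep{asadi}.
The optimal order in which to compose a prescribed collection of affine maps is studied by \citet{kawase}.
No ordering problem has to be solved here, because both maps are available at every step.

\section{Discussion and limitations}

The proof gives each part of Definition~\ref{def:alpha} a meaning.
Outside the regime $\phi<1<\delta$, the worst-case answer error is always at least the worst-case question error, and the result is a geometric sum.
Inside that regime, the question error overtakes the answer error after time $t_\star$, and the remaining steps contribute a power of $\delta$.

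Like the original results, ours concern deterministic trajectories of fixed length and worst-case instances.
Our example has a discontinuous ground truth, which all three theorems allow.
Two of the auxiliary constructions in \citep[Lemmas~2 and~3]{zhang} also make $g$ stable.
That property is not part of their Theorem~1, and we do not reprove it.
Nor do we revisit their domain-adaptation bounds on the OTR.

\appendix

\section{Proofs of the main results}

\subsection{Proof for Theorem \ref{thm:bound}}
\label{app:bound}

We begin by evaluating the sequence $u_0=0$, $u_{j+1}=\delta\max\{u_j,\phi u_j+1\}$.

\begin{lemma}[The sequence computes the amplification factor]
\label{lem:u}
For all $\phi,\delta\ge0$, the sequence $(u_j)$ is nondecreasing, and $u_{K-1}=\delta\,\alpha_K(\phi,\delta)$ for every $K\ge2$.
\end{lemma}

\begin{proof}
We have $u_0\le u_1=\delta$, and the map being iterated is nondecreasing, so $u_j\le u_{j+1}$ for all $j$.
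Since $S(0)=0$ and $S(j+1)=rS(j)+1$, we also have $u_0=\delta S(0)$ and
\begin{equation}
\label{eq:geometric}
    u_j=\delta S(j)\ \text{ and }\ u_j\le\phi u_j+1
    \quad\Longrightarrow\quad
    u_{j+1}=\delta S(j+1).
\end{equation}

Suppose that $\phi\ge1$ or $\delta\le1$.
Then $u_j\le\phi u_j+1$ for all $j$.
This is clear if $\phi\ge1$.
If $\delta\le1$, it holds at $j=0$ and passes from $j$ to $j+1$, because $u_{j+1}=\delta(\phi u_j+1)\le\phi u_{j+1}+1$.
Hence \eqref{eq:geometric} gives $u_{K-1}=\delta S(K-1)$, as required.

Suppose now that $\phi<1<\delta$.
The condition $u_j\le\phi u_j+1$ becomes $u_j\le\theta\coloneqq1/(1-\phi)$.
For integers $j\ge0$,
\begin{equation}
\label{eq:crossing}
    \delta S(j)\le\theta\iff j\le t_\star.
\end{equation}
Indeed, if $r=0$, both sides say that $j=0$.
If $r>0$, then $S$ is strictly increasing on $\R$, and $t_\star$ solves $S(t)=\theta/\delta=1/(\delta-r)$: this equation reads $t=1/(\delta-1)$ when $r=1$, and $r^t=(\delta-1)/(\delta-r)$ otherwise.
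Taking $j=0$ in \eqref{eq:crossing} shows that $t_\star\ge0$.

By \eqref{eq:geometric} and \eqref{eq:crossing}, $u_j=\delta S(j)$ for all $j\le\lfloor t_\star\rfloor+1$, and the last of these terms exceeds $\theta$.
From there on the sequence stays above $\theta$, so each step multiplies it by $\delta$.
With $m=\min\{K-2,\lfloor t_\star\rfloor\}$, we conclude that
\[
    u_{K-1}=\delta^{K-2-m}\,u_{m+1}=\delta^{K-1-m}S(m+1)=\delta\,\alpha_K(\phi,\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Write $d\coloneqq d(f,g)$ and fix any prompt $x$.
We show by induction that
\begin{equation}
\label{eq:claim}
    \rho(q_k,q_k')\le d\,u_{k-1}\qquad\text{for } 1\le k\le K.
\end{equation}
For $k=1$, both sides are zero.
Assume \eqref{eq:claim} up to some $k<K$.
Since $(u_j)$ is nondecreasing, every $i\le k$ satisfies $\rho(q_i,q_i')\le d\,u_{k-1}$, and hence
\[
    \rho(a_i,a_i')
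    \le\rho\bigl(f(q_i),f(q_i')\bigr)+\rho\bigl(f(q_i'),g(q_i')\bigr)
    \le d\,(\phi u_{k-1}+1).
\]
The two inputs of $D_K^{(k+1)}$ thus differ by at most $d\max\{u_{k-1},\phi u_{k-1}+1\}$ in each coordinate.
The stability constants of this step sum to at most $\delta$, so $\rho(q_{k+1},q_{k+1}')\le d\,u_k$.
This proves \eqref{eq:claim}.

One of the two stability constants of $\ell$ is at most $\lambda/2$.
Moving the corresponding argument onto the other makes the loss zero, so $\ell(y,y')\le\frac\lambda2\rho(y,y')$ for all $y,y'\in\cX$.
By the stability of $f$, \eqref{eq:claim}, and Lemma~\ref{lem:u},
\[
    \ell\bigl(f(q_K),f(q_K')\bigr)
    \le\frac{\lambda\phi}{2}\,d\,u_{K-1}
    =\frac{\lambda\phi\delta}{2}\,\alpha_K(\phi,\delta)\,d.
\]
This holds for every $x\in\cX$, so it can be integrated against any distribution $\nu$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:tight}}
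\label{app:tight}

\begin{proof}
Take $\cX\coloneqq\R$ with its usual metric, let $\nu$ be the point mass at $x=1$, and set
\[
    \ell(y,y')\coloneqq\frac\lambda2|y-y'|,
    \qquad
    f(z)\coloneqq\phi z+d,
    \qquad
    g(z)\coloneqq\begin{cases}0,&\text{if } z=0,\\ f(z),&\text{if } z\ne0.\end{cases}
\]
Then $\ell$ is a $\lambda$-stable quasimetric, $f$ is $\phi$-stable, and $d(f,g)=d$.
Let $D_K^{(1)}\coloneqq0$ and, for $1\le k<K$,
\[
    D_K^{(k+1)}(x,q_1,a_1,\dots,q_k,a_k)\coloneqq
    \mathbf 1\{k+1=K\}+
    \begin{cases}
        \delta a_k,&\text{if } u_{k-1}\le\phi u_{k-1}+1,\\
        \delta q_k,&\text{otherwise.}
    \end{cases}
\]
The choice of case depends only on $k$, $\phi$, and $\delta$, so every step is $\delta$-stable.

The oracle has $q_k'=a_k'=0$ for $k<K$, and $q_K'=1=x$.
Thus $x$ is recoverable, and $f(1)=g(1)$ gives $\OTR=0$ and $R=\TMR$.
For the hypothesis, induction and \eqref{eq:u} give $q_k=d\,u_{k-1}$ and $a_k=d\,(\phi u_{k-1}+1)$ for $k<K$, and then $q_K=1+d\,u_{K-1}$.
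Therefore
\begin{equation}
\label{eq:value}
    \TMR=\ell\bigl(f(1+d\,u_{K-1}),f(1)\bigr)=\frac{\lambda\phi}{2}\,d\,u_{K-1},
\end{equation}
which is the stated value by Lemma~\ref{lem:u}.
\end{proof}

\subsection{Proof for Theorem \ref{thm:nfl}}
\label{app:nfl}

\begin{proof}
Use the preceding instance with $d=\e$.
Among $\lambda,\phi,\delta$, set the two constants corresponding to the selected conditions equal to $\e$, and the third equal to $2M/\e^3$.
Since $u_{K-1}\ge u_1=\delta$, the loss in \eqref{eq:value} is at least $\lambda\phi\delta d/2=M$.

Now replace $\ell$ by $\min\{\ell,M\}$.
On $[0,\infty)$, the map $t\mapsto\min\{t,M\}$ vanishes at $0$ and is nondecreasing, subadditive, and $1$-Lipschitz, so the new loss is again a $\lambda$-stable quasimetric.
The trajectories do not depend on the loss, so $R=\TMR=M$ and $\OTR=0$.
\end{proof}

\end{document}
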